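# Information and Energy Transmission with Adaptively-Sampled Lipschitz Harvesting Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the information rate lost in simultaneous information and energy transmission (SIET) when the harvester has memory and is known only through measurements. The harvested energy is an unknown Lipschitz function of the whole received block of length $n$. It may be measured, with or without noise, at $e^{nE}$ adaptively chosen received waveforms. For every discrete memoryless channel and for the peak-limited Gaussian channel, we show that the asymptotic minimax rate loss at vanishing energy loss is exactly $\max\{C-E,0\}$, where $C$ is the Shannon capacity. Adaptivity is necessary: on discrete channels with positive transition probabilities, fixed designs lose strictly more at every $0<E<C$. The main tool is a search theorem. If a set contains almost all outputs of an unknown codeword, then one such output and subexponentially many membership queries find, with at most subexponentially small probability, a codeword that gives the set at most subexponentially small mass. We count measurements only, not computation.

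## I. Introduction

In SIET, one signal both carries a message and powers the receiver. The limits are given by the capacity-energy function [1], whose evaluation requires the harvesting function of the receiver. For real circuits, that function is usually available only through experiments.

Seo and Varshney [2] asked how much performance such partial knowledge costs, following work of Niesen, Shah, and Wornell on sampled distortion measures [3]. For a Sobolev function of one scalar symbol, they showed that the energy loss vanishes as a fixed sampling grid is refined, as does the information loss below the maximal energy. Seo and Kim [4] treated functions of bounded variation. Both works reconstruct the function and then design a code.

Reconstruction becomes impractical when energy depends on a long waveform, as it does for the OFDM and spread-spectrum symbols that motivate [2] and for circuits with memory [5]. Designs based on learned circuit models [6] come without sampling guarantees. The question is then what rate can be guaranteed when there are far too few samples to reconstruct the harvester.

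We answer it for Lipschitz functions of the received block. Unlike [2], where the function is sampled at transmitted symbols, we apply chosen waveforms directly to the harvester, and each choice may depend on earlier results. If full knowledge permits rate $R$, then $e^{nE}$ samples permit rate
$$R-(C-E)^+$$
whenever this is positive, and no more in the worst case. Thus, to first order, each doubling of the number of experiments buys one bit per block until the loss reaches zero.

That about $e^{nC}$ samples suffice for zero loss is suggested by channel resolvability [7]. The difficulty is the range $E<C$. A random waveform falls in the noise cloud of a useful codeword with probability about $e^{-n(C-R)}$. To attain the formula, each such hit must be turned into a codeword at subexponential cost, although exponentially many inputs explain it equally well. Theorem 3 does this, and Feinstein's greedy construction [8] then gives a code.

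The closest algorithmic result we know is computational concentration of measure [9], where the product distribution is available and a point is sought. Here a point is available and the distribution is sought. Our proof uses three ideas from elsewhere: converting distinguishers into predictors [10], analytic continuation in a noise parameter as in population recovery [11], and small-set expansion [12].

Sec. II sets up the problem. Sec. III derives the loss formula from Theorem 3 and treats fixed designs. Sec. IV proves Theorem 3, Sec. V covers the Gaussian channel, and Sec. VI concludes.

## II. Problem Formulation

### A. Channel Alphabets

Until Sec. V, $W$ is a known memoryless channel with finite alphabets $\mathcal X,\mathcal Y$, each of size at least two, and every output symbol is reachable. Logarithms are natural. For $x\in\mathcal X^n$, let $W_x$ be the product law of the output.

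Let $P^*$ achieve the capacity $C$, and put $Q=P^*W$. Then $Q>0$ and $D(W(\cdot|a)\|Q)\le C$, with equality on the support of $P^*$ [13]. Write $\imath(x,y)=\log(W_x(y)/Q^n(y))$. For fixed $\zeta>0$, Chebyshev's inequality gives, uniformly in $x$,
$$W_x\{y:\imath(x,y)>n(C+\zeta)\}=o(1).\tag{1}$$

### B. Continuity

Let $d$ be Hamming distance and $\mathbb B(y,r)$ the ball of radius $r$. Put $U^\rho=\{y:d(y,U)\le\rho n\}$. For fixed $K>0$, the class of harvesting functions is
$$\Gamma_n^K=\{b:\mathcal Y^n\to[0,1]\;:\;|b(y)-b(y')|\le K\,d(y,y')/n\}.$$
Here $b$ is energy per channel use. One symbol has bounded influence on the total energy, but the memory is otherwise arbitrary.

For any product law $\mu$, any $b\in\Gamma_n^K$, and any sets $A,A'$, we use McDiarmid's inequality [14] and the blowing-up lemma [15]:
$$\mu\{\pm(b-\mathbb E_\mu b)\ge t\}\le e^{-2nt^2/K^2},\tag{2}$$
$$\mu(A)\mu(A')\le e^{-d(A,A')^2/n}.\tag{3}$$

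### C. Sampling and Losses

Let $\beta(x)=\mathbb E_{W_x}b$. For $G\subseteq\mathcal X^n$, let $\operatorname{cap}(G)$ be the maximum of $I(X;Y)$ over inputs supported on $G$, with $\operatorname{cap}(\emptyset)=0$. The full-knowledge benchmark is
$$C_{n,b}(B)=\tfrac1n\operatorname{cap}\{x:\beta(x)\ge B\}.$$
By Fano's inequality, it asymptotically bounds the rate of reliable codes whose words all deliver energy $B$. For additive $b$ and $B$ below the maximal energy, it converges to the capacity-energy function of [1].

A *design* is a randomized procedure that chooses $y_1,\dots,y_m\in\mathcal Y^n$ in turn, observes $b(y_k)+Z_k$, and returns a code. The $Z_k$ are i.i.d. with mean zero and known finite variance, possibly zero. The design is *fixed* if the sample points, which may be random, do not depend on the observations.

A *$(B,\epsilon)$-code* has words $x_k$ and disjoint decoding sets $D_k$ with $\beta(x_k)\ge B-\epsilon$ and $W_{x_k}(D_k)\ge1-\epsilon$. The empty code is allowed and has rate zero.

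**Definition 1.** The information loss $\Delta_{\mathsf I}(n,m,\epsilon)$ is the infimum of all $\Delta\ge0$ with the following property. For every $B$ there is a design with at most $m$ samples that, for every $b\in\Gamma_n^K$, returns with probability at least $1-\epsilon$ a $(B,\epsilon)$-code of rate at least $C_{n,b}(B)-\Delta$. Restricting to fixed designs defines $\Delta_{\mathsf I}^{\mathsf{fix}}$.

## III. Sampling Loss in Information

**Theorem 2.** For every discrete memoryless channel and all $K,E>0$,
$$\lim_{\epsilon\to0}\liminf_{n\to\infty}\Delta_{\mathsf I}(n,e^{nE},\epsilon)=\lim_{\epsilon\to0}\limsup_{n\to\infty}\Delta_{\mathsf I}(n,e^{nE},\epsilon)=(C-E)^+.$$

Achievability rests on the following result, proved in Sec. IV.

**Theorem 3.** Fix $W$ and $\gamma\in(0,1)$. There is a randomized algorithm that receives a type $P$ and a word $y\in\mathcal Y^n$, makes at most $e^{\gamma n}$ membership queries to a set $A\subseteq\mathcal Y^n$, and returns an input $\hat x$ of type $P$, with the following guarantee. Let $\Sigma$ be the set of $y$ for which
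$$\mathbb P[W_{\hat x}(A)\ge e^{-\gamma n}]\ge e^{-\gamma n}.$$
Then $W_x(\Sigma)=1-o(1)$, uniformly over all $P$, all $A$, and all $x$ of type $P$ with $W_x(A)\ge1-1/n$.

### A. Achievability

We need two facts about capacity. Conditioning on which part contains the input gives
$$\operatorname{cap}(G_1\cup\dots\cup G_k)\le\max_j\operatorname{cap}(G_j)+\log k.\tag{4}$$
Next, suppose $G\ne\emptyset$ and $W_x(T)\ge1-\xi$ for all $x\in G$. For any law $\mu>0$,
$$\operatorname{cap}(G)\le\max_{x\in G}D(W_x\|\mu)+(1-\xi)\log\mu(T)+\log2.\tag{5}$$
This follows from $I(X;Y)\le\max_xD(W_x\|\mu')$ with $\mu'=\frac12\mu+\frac12\mu(\cdot|T)$.

*Proof of the upper bound in Theorem 2.* Fix $\epsilon,\delta>0$. We show that the loss is at most $(C-E)^++\delta$ for large $n$. Choose $\rho>0$ with $e^{\rho n}|\mathbb B(y,2\rho n)|\le e^{n\delta/5}$. Then choose $\gamma\in(0,1)$ with
$$2\gamma<\min\{\rho^2,E\},\qquad 8\gamma\le\delta,\qquad K\sqrt\gamma\le\epsilon/2.$$

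*Noise.* When a point $y$ is first needed, take $O(n)$ samples there and store a median-of-means estimate $\tilde b(y)$. We may regard the whole table as drawn in advance. With probability $1-o(1)$, we have $|\tilde b-b|\le\epsilon/8$ everywhere. Assume this, and let $A_0=\{\tilde b\ge B-\epsilon/4\}$. By (2),
$$\beta(x)\ge B\ \Rightarrow\ W_x(A_0)\ge1-e^{-\Omega(n)},\qquad W_x(A_0)\ge e^{-2\gamma n}\ \Rightarrow\ \beta(x)\ge B-\epsilon.\tag{6}$$

*The design.* We grow one code for each type $P$ and return the largest. Let $nH$ be the entropy of $W_x$ for $x$ of type $P$. Let $U$ be the union of the decoding sets built so far, and put $A=A_0\setminus U^\rho$. Repeat the following trial $\lceil e^{n(E-2\gamma)}\rceil$ times.

1. Draw $y\sim Q^n$ and obtain $\hat x$ from Theorem 3.
2. Draw $\lceil n^2e^{\gamma n}\rceil$ words from $W_{\hat x}$. Accept if at least $n^2/2$ of them lie in $A$.
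3. On acceptance, add $\hat x$ with decoding set $\{y:W_{\hat x}(y)\ge e^{-n(H+\rho)}\}\setminus U$, and update $U$ and $A$.

This uses at most $e^{nE}$ samples for large $n$.

*Validity.* Except with probability $e^{-\Omega(n^2)}$, every test accepts if $W_{\hat x}(A)\ge e^{-\gamma n}$ and rejects if $W_{\hat x}(A)<e^{-2\gamma n}$. An accepted word therefore meets the energy requirement by (6). It has $W_{\hat x}(U)\le e^{n(2\gamma-\rho^2)}$ by (3), so its error probability is $o(1)$.

*Size.* Let $R=C_{n,b}(B)$. We may assume $R>(C-E)^++\delta$. By (4), for some $P$ the set $G$ of inputs of type $P$ with $\beta\ge B$ has $\operatorname{cap}(G)\ge nR-o(n)$.

Suppose the code of this type has $k\le e^{n(R-\delta/2)}$ words, and let $G_1=\{x\in G:W_x(U^\rho)\ge n^{-2}\}$. By (3), $W_x(U^{2\rho})=1-o(1)$ on $G_1$. If $G_1\ne\emptyset$, then (5) with uniform $\mu$ gives
$$\operatorname{cap}(G_1)\le\log|U^{2\rho}|-nH+o(n)\le\log k+n\delta/4\le n(R-\delta/4).$$
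Hence $\operatorname{cap}(G\setminus G_1)\ge nR-o(n)$ by (4).

Every $x\in G\setminus G_1$ has $W_x(A)\ge1-1/n$, and so $W_x(\Sigma)=1-o(1)$. Applying (5) with $\mu=Q^n$ gives $Q^n(\Sigma)\ge e^{-n(C-R)-o(n)}$. Given the past, the next trial thus adds a word with probability at least $e^{-n(C-R+2\gamma)}$. By Chernoff's bound, the final size is at least
$$\min\{e^{n(R-\delta/2)},\tfrac12e^{n(R-C+E-4\gamma)}\}$$
with probability $1-o(1)$. ∎

### B. Converse

The loss is unavoidable at every benchmark rate.

**Proposition 4.** Let $0<E,R<C$ and $R'>R-(C-E)$. There are $B,\epsilon>0$ and a random $b\in\Gamma_n^K$ such that $C_{n,b}(B)\ge R-o(1)$ with probability $1-o(1)$, while every design with $m\le e^{nE}$ samples returns a nonempty $(B,\epsilon)$-code of rate at least $R'$ with probability $o(1)$.

*Proof.* Choose $\zeta>0$ with $2\zeta<\min\{C-E,C-R\}$ and $5\zeta<R'-R+C-E$. For $x$ in the support of $P^{*n}$, put
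$$\mathcal T(x)=\{y:\imath(x,y)\ge n(C-\zeta)\},\qquad \mathcal N(x)=\mathcal T(x)^\rho.$$
Then $W_x(\mathcal T(x))=1-o(1)$ uniformly. For $X\sim P^{*n}$, a change of measure bounds both $Q^n(\mathcal T(x))$ and $\mathbb P[y\in\mathcal T(X)]$ by $e^{-n(C-\zeta)}$. Hence, for small $\rho\le1/K$,
$$Q^n(\mathcal N(x))\le\alpha,\qquad \mathbb P[y\in\mathcal N(X)]\le\alpha,\qquad \alpha:=e^{-n(C-2\zeta)}.\tag{7}$$

Let $e_0=K\rho$ and define the *bump*
$$b_x(y)=\big(e_0-K\,d(y,\mathcal T(x))/n\big)^+.$$
Draw $M=\lceil e^{nR}\rceil$ independent centers $X_j\sim P^{*n}$. Set $b=\max_jb_{X_j}$, $B=3e_0/4$, and $\epsilon=e_0/4$. All centers have $\beta\ge B$ for large $n$. The random coding theorem and Fano's inequality give the claim about $C_{n,b}(B)$.

Let a sample at $y$ reveal every pair $(j,X_j)$ with $y\in\mathcal N(X_j)$. This determines $b(y)$. Given the history, an unrevealed center has law $P^{*n}$ conditioned on an event of probability at least $1-m\alpha\ge1/2$. Each sample therefore reveals at most $2M\alpha$ new centers on average.

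Let $U$ and $U'$ be the unions of $\mathcal N(X_j)$ over revealed and unrevealed centers at the end. Then $\mathbb E\,Q^n(U)\le2mM\alpha^2$. Given the history, each $y$ lies in $U'$ with probability at most $2M\alpha=o(1)$.

Every word of a $(B,\epsilon)$-code puts mass at least $1/2$ on $U\cup U'$. If the returned code is such a code with $N\ge e^{nR'}$ words, then (1) and disjointness give
$$\frac14\le\frac1N\sum_kW_{x_k}\big(D_k\cap(U\cup U')\big)\le o(1)+e^{n(C+\zeta-R')}Q^n(U)+\frac1N\sum_kW_{x_k}(U').$$
The right side has mean $o(1)+O(e^{n(E+R-C-R'+5\zeta)})=o(1)$. Markov's inequality finishes the proof. ∎

Taking $R\in(C-E,C)$ and $R'\downarrow R-(C-E)$ gives the lower bound in Theorem 2.

### C. Fixed Designs

**Theorem 5.** If all entries of $W$ are positive and $0<E<C$, then
$$\lim_{\epsilon\to0}\liminf_{n\to\infty}\Delta^{\mathsf{fix}}_{\mathsf I}(n,e^{nE},\epsilon)>C-E.$$

The reason is that a fixed sample set can surround very few inputs. Say that $\Omega\subseteq\mathcal Y^n$ *$c$-surrounds* $x$ if some law $\nu_x$ on $\{y\in\Omega:\imath(x,y)\ge n(C-c)\}$ has marginals satisfying
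$$\sum_i\|\nu_{x,i}-W(\cdot|x_i)\|_1\le cn.$$

**Lemma 6.** Under the hypotheses of Theorem 5, there is $c>0$ such that, whenever $|\Omega|\le e^{nE}$, the set $G$ of $c$-surrounded inputs has $P^{*n}(G)\le e^{-n(C-E+c)}$.

*Proof.* Suppose not. Draw $X\sim P^{*n}(\cdot|G)$ and $Y\sim\nu_X$. Let $\bar W$ be the backward channel of $P^*\times W$. Then
$$D(P_{X|Y}\|\bar W^n|P_Y)=D(P_X\|P^{*n})+I(X;Y)-\mathbb E\,\imath(X,Y).$$
Since $I(X;Y)\le nE$, the left side is at most $2cn$. Since it is nonnegative, $D(P_X\|P^{*n})\ge n(C-E-c)$.

Let $J$ be the law of $(X_i,Y_i)$ given $X_1,\dots,X_{i-1}$. The following estimates hold on average over $i$ and this conditioning. By the chain rule, convexity, and Pinsker's inequality, $\|J_X-J_Y\bar W\|_1=O(\sqrt c)$. By the choice of $\nu_x$, $\|J_Y-J_XW\|_1\le c$.

The kernel $W\bar W$ is positive on the support of $P^*$, so it is a strict contraction with fixed point $P^*$. Hence $\|J_X-P^*\|_1=O(\sqrt c)$. The chain rule now gives $D(P_X\|P^{*n})=O(\sqrt c)\,n$, a contradiction for small $c$. ∎

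*Proof of Theorem 5.* Take $c<1$ from Lemma 6. Let $\mathcal U$ be a finite $c/8$-net of $[-1,1]^{\mathcal Y}$ in the maximum norm, and let $s=\lfloor nE/(4\log|\mathcal U|)\rfloor$. Use the bumps, $B$, and $\epsilon$ of Proposition 4, choosing first $\zeta$ and then $\rho$ sufficiently small. Since $W>0$, we may assume $\imath(x,\cdot)\ge n(C-2\zeta)$ on $\mathcal N(x)$.

To draw a *decoy*, choose $x\sim P^{*n}$, a uniform $s$-subset $S$ of coordinates, and independent uniform $u_i\in\mathcal U$ for $i\in S$. Put
$$g(y)=\frac1s\sum_{i\in S}\big(u_i(y_i)-\mathbb E_{W(\cdot|x_i)}u_i\big).$$
The decoy is $\min\{b_x,\frac{Ks}{2n}(g-c/4)^+\}\in\Gamma_n^K$. For small $\rho$, it equals $b_x$ wherever $g\ge c/2$.

Let $b^{(0)}$ be the maximum of a Poisson number of independent decoys, with mean $e^{n(C-E/4)}$. Obtain $b^{(1)}$ by including also a Poisson number of full bumps with independent $P^{*n}$ centers and mean $e^{nR}$, where $R=C-E+\zeta$.

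*The two harvesters require different answers.* By Hoeffding's inequality, the support of a decoy has $Q^n$-mass at most $\alpha e^{-sc^2/32}$. Fix any input $\hat x$, and discard the outputs in (1). Each decoy then covers $W_{\hat x}$-mass at most $e^{3\zeta n-sc^2/32}=e^{-\Omega(n)}$. By (7), these masses have expected sum at most $e^{n(C-E/4)}\alpha=o(1)$. By Chernoff's bound, their sum exceeds $1/4$ with doubly exponentially small probability.

A union bound over $\hat x$ shows that, with probability $1-o(1)$, the only $(B,\epsilon)$-code for $b^{(0)}$ is empty. In contrast, $C_{n,b^{(1)}}(B)\ge R-o(1)$ with probability $1-o(1)$.

*A fixed design cannot distinguish them.* Condition on its sample set $\Omega$. Centers with $\Omega\cap\mathcal N(x)=\emptyset$ do not affect the samples. Call $x$ exceptional if it is $c$-surrounded or $|\Omega\cap\mathcal N(x)|>e^{4\zeta n}$. By Lemma 6 and (7), the expected number of exceptional full bumps is at most $e^{n(\zeta-c)}+e^{-n\zeta}=o(1)$.

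Consider any remaining center $x$. By the minimax theorem and rounding to the net, there are $u_1,\dots,u_n\in\mathcal U$ with
$$\sum_i\big(u_i(y_i)-\mathbb E_{W(\cdot|x_i)}u_i\big)\ge3cn/4\qquad\text{for all }y\in\Omega\cap\mathcal N(x).$$
Hoeffding's inequality for sampling without replacement shows that at least half of the sets $S$ give $g\ge c/2$ at all these points. Thus a decoy centered at $x$ agrees with $b_x$ on $\Omega$ with probability at least $\frac12|\mathcal U|^{-s}\ge\frac12e^{-nE/4}$.

The number of such decoys is Poisson with some mean $\lambda_x$. Full bumps raise this mean by $\lambda'_x\le2e^{n(\zeta-E/2)}\lambda_x$, and $\sum_x\lambda'_x\le e^{3\zeta n}$ by (7). The relative entropy between the two families of independent counts is at most
$$\sum_x(\lambda'_x)^2/\lambda_x\le2e^{n(4\zeta-E/2)}=o(1).$$
So the laws of the observations differ by $o(1)$ in total variation.

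A design with loss below a constant smaller than $R$ would return the empty code for $b^{(0)}$ and a nonempty code for $b^{(1)}$, each with probability at least $3/4-o(1)$. This is impossible. ∎

## IV. Finding a Codeword from One Output

This section proves Theorem 3. Fix $x$ and $A$ as there, and let $Y\sim W_x$. Call an input $x'$ *good* if $W_{x'}(A)\ge e^{-\gamma n}$, and *bad* otherwise.

We maintain a predictor of the symbols of $x$ and use it to imitate resampling the channel noise. If the imitation can stay in $A$ for a long time, small-set expansion yields a good input. If it cannot, its failure yields a better predictor. Geometrically growing failure thresholds make each improvement much larger than its cost in query exponent.

### A. Constants and Predictors

Let $w_0$ be the least positive entry of $W$, and set
$$c=\frac{\gamma}{8\log(\sqrt3\,w_0^{-1/4})}\le\frac\gamma4,\qquad T=\frac{4\log|\mathcal Y|}{c},\qquad \Lambda=\frac{4\log|\mathcal X|}{\gamma},$$
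$$\theta=\frac{c\,e^{-\Lambda(T+1)}}{30},\qquad \phi=\frac{1-e^{-\theta}}{|\mathcal X|}.$$
The constant $\eta>0$ is chosen last and is sufficiently small. Put
$$\ell=\lfloor\eta n\rfloor,\qquad M=\lceil T/\eta\rceil,\qquad J=\Big\lceil\frac{8\log|\mathcal X|}{\theta\eta}\Big\rceil,\qquad \kappa_t=10\theta(1+\Lambda\eta)^t.$$
Neither $M$ nor $J$ depends on $n$, and
$$\kappa_M+2\theta\le c/2,\qquad \ell\sum_{t'<t}\kappa_{t'}\le n\kappa_t/\Lambda.\tag{8}$$
Choose $\omega=\omega(\eta)>0$, tending to zero with $\eta$, such that for large $n$ the number $e^{\omega n}$ exceeds each of
$$|\mathbb B(y,5\eta n)|,\qquad \binom{n|\mathcal X|+\ell}{\ell},\qquad 2(2e^\theta/\phi)^\ell.$$

A *forecast* is a tuple $p=(p_1,\dots,p_n)$ of laws on $\mathcal X$ with all entries at least $\phi$. Its loss is
$$\lambda(p)=-\frac1n\sum_i\log p_i(x_i)\ge0.$$
A *predictor* $\pi$ maps words to forecasts. It has *cost* $N\ge1$ if one evaluation needs at most $N$ queries. It has *score* $\Phi$ if
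$$\mathbb P\big[\lambda(\pi(z))\le\Phi\text{ for all }z\in\mathbb B(Y,2\eta n)\big]\ge1-n^{-2}.$$
The uniform predictor has cost $1$ and score $\log|\mathcal X|$.

Secs. IV-B to IV-E describe one round, starting from a predictor of cost $N$ and score $\Phi$. The random choices that define predictors and sets are made once, independently of $Y$. These objects are evaluated only where needed.

### B. Views and Lists

Replace each coordinate of $y$ by a uniform symbol independently with probability $\eta$, and let $f(y)$ be the mean of $\pi$ at the resulting word. Let $\tilde f(y)$ be the same mean conditioned on at most $2\eta n$ replacements. Entrywise, $|f-\tilde f|\le e^{-\eta n/3}$. By convexity, $\lambda(\tilde f(Y))\le\Phi$ with probability at least $1-n^{-2}$.

Draw $\xi$ uniformly from $[0,1]$, and define
$$d_j=\lceil n^{2/3}\rceil\lceil\log n\rceil^{4j},\qquad [t]_j=2^{-d_j}\lfloor2^{d_j}(t+\xi)\rfloor-\xi.$$
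The *view* $\mathsf v_j(y)$ consists of $y$ and the table of $[\tilde f(z)]_j$ for $z\in\mathbb B(y,d_j)$. For bounded $j$, it costs at most $Ne^{\omega n}$ queries. The rounding grids are nested, so $\mathsf v_{j+1}(y)$ determines $\mathsf v_j(z)$ for every $z\in\mathbb B(y,d_0)$.

A *move* from $y$ is a triple $(\mathbf i,\mathbf a,y')$. Here $\mathbf i\in[n]^\ell$ lists coordinates and $\mathbf a\in\mathcal X^\ell$ labels them, with equal labels on equal coordinates. Write $S$ for the set of listed coordinates and $a_S$ for their labels. The word $y'$ agrees with $y$ outside $S$. The weight of the move is
$$w_y(\mathbf i,\mathbf a,y')=n^{-\ell}\,\hat\pi_y(\mathbf i,\mathbf a)\,W(y'_S|a_S),\qquad \hat\pi_y(\mathbf i,\mathbf a)=\prod_{k=1}^\ell\big[\tilde f(y)_{i_k}(a_k)\big]_0.$$
The weights sum to at most one, and $\hat\pi_y\ge(\phi/2)^\ell$.

The *true move* takes $\mathbf i$ uniform, $\mathbf a=x_{\mathbf i}$, and $y'_S\sim W(\cdot|x_S)$. It is used only in the analysis. Started at $Y$, it ends at a word $Y'\sim W_x$.

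The next lemma, proved in the Appendix, says that a view can be carried across a true move. It holds even though a move resamples a linear number of coordinates while views have radius $o(n)$.

**Lemma 7.** There are maps $\hat{\mathsf v}_j$, not depending on $x$ or $A$, such that with probability $1-o(1)$ over $\xi$,
$$\mathbb P[\hat{\mathsf v}_j(\mathsf v_{j+1}(Y),Y')\ne\mathsf v_j(Y')]\le n^{-3}\qquad\text{for all }j\le J.$$

Fix such a $\xi$. Let $h_j=n\log|\mathcal X|-j\theta\ell/4$, and let $\mathcal L_0(y)$ be the set of $x'$ of type $P$ with $W_{x'}(y)>0$.

**Lemma 8.** For even $j\le J$ there are lists $\mathcal L_j(y)\subseteq\mathcal L_0(y)$ of size at most $e^{h_j}$, computed from $\mathsf v_j(y)$ without knowledge of $x$, with the following property. For a move from $y$, put
$$\mathcal I=\{x'\in\mathcal L_j(y)\cap\mathcal L_j(y'):x'_{\mathbf i}=\mathbf a\}.$$
For at least one $j$, the true move from $Y$ satisfies, with probability at least $1-n^{-2}$,
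$$|\mathcal I|\ge e^{h_j-\theta\ell}\,\hat\pi_y(\mathbf i,\mathbf a).\tag{9}$$

*Proof.* Suppose $\mathcal L_j$ is defined as a function of views, with empty value on tables that cannot be views. Define $\hat{\mathcal I}$ like $\mathcal I$, but compute the list at $y'$ from $\hat{\mathsf v}_j(\mathsf v_{j+1}(y),y')$. Then
$$r_y(x')=\sum_{\text{moves with }x'\in\hat{\mathcal I}}\frac{w_y(\mathbf i,\mathbf a,y')}{|\hat{\mathcal I}|}$$
has total mass at most one and is determined by $\mathsf v_{j+1}(y)$. Set
$$\mathcal L_{j+2}(y)=\mathcal L_0(y)\cap\bigcup_{z\in\mathbb B(y,d_0)}\Big\{x':r_z(x')\ge\frac{e^{-h_j+\theta\ell}}{4n^2}\Big\}.$$
This list is determined by $\mathsf v_{j+2}(y)$, and its size is at most $e^{h_j-\theta\ell+o(n)}\le e^{h_{j+2}}$.

Suppose $\mathbb P[x\in\mathcal L_j(Y)]\ge1-n^{-3}$, as holds for $j=0$, and suppose (9) fails with probability greater than $n^{-2}$. By Lemma 7, with probability at least $n^{-2}/2$ it fails while $x\in\mathcal I=\hat{\mathcal I}$. On a set of $y$ of $W_x$-mass at least $n^{-2}/4$, this event has conditional probability at least $n^{-2}/4$.

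The weight of a true move is its probability times $\hat\pi_y$. So $r_y(x)\ge e^{-h_j+\theta\ell}/(4n^2)$ on that set. By (3), $\mathbb P[x\in\mathcal L_{j+2}(Y)]\ge1-n^{-3}$.

This induction must stop before $J$, because a nonempty list requires $h_j\ge0$. ∎

Fix such a $j$, and write $\mathcal L=\mathcal L_j$ and $h=h_j$.

### C. Survival Sets

Call a move *admissible* if $y,y'\in A$, inequality (9) holds, and
$$W(y'_S|a_S)\le e^{\theta\ell}\,W(y_S|a_S).\tag{10}$$
For the true move from $Y$, the logarithm of the ratio in (10) is, given $S$, a sum of at most $\ell$ bounded independent centered terms. Hence, with probability at least $1-3/n$, the true move is admissible and $\lambda(\tilde f(Y))\le\Phi$.

Let $V_0=\mathcal Y^n$. Given $V_t$, call a move *$t$-successful* if it is admissible and ends in $V_t$. Let $u_t(y)$ be the total weight of such moves from $y$.

For each $y$, draw $\lceil n^2e^{\kappa_t\ell}\rceil$ independent moves from $w_y$, counting missing mass as failure. Put $y$ in $V_{t+1}$ if at least $2n^2$ of them are $t$-successful. By Chernoff's bound and a union bound, with probability $1-o(1)$,
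$$\{u_t\ge4e^{-\kappa_t\ell}\}\subseteq V_{t+1}\subseteq\{u_t\ge e^{-\kappa_t\ell}\}\qquad(t<M).\tag{11}$$
Assume (11). By recursion and (8), deciding membership in $V_t$ costs at most $Ne^{n(\kappa_t/\Lambda+2\omega)}$ queries.

Call the round *terminal* if $W_x(V_t)\ge1-20^t/n$ for all $t\le M$. Otherwise, say that it *fails at $t$*, where $t+1$ is the first index violating this bound.

### D. Failure Improves the Predictor

**Lemma 9.** Suppose the round fails at $t$. Given the symbols of $x$ at $\lceil\sqrt\omega\,n\rceil$ independent uniform positions, one can construct a predictor of cost at most $Ne^{n(\kappa_t/\Lambda+4\omega)}$. With probability $1-o(1)$ over the positions, it has score $\Phi-\kappa_t/2$.

*Proof.* Let $F$ consist of those $y\notin V_{t+1}$ with $\lambda(\tilde f(y))\le\Phi$ from which the true move is $t$-successful with probability at least $3/4$. Since $Y'\sim W_x$, Markov's inequality gives
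$$W_x(F)\ge\frac{20^{t+1}-4(20^t+3)}n\ge\frac1n.$$

*A better block prediction.* Restrict $w_y$ to $t$-successful moves and normalize. Let $q_y$ be the resulting law of $(\mathbf i,\mathbf a)$, taken uniform if $u_t(y)=0$.

Let $y\in F$. Then $u_t(y)<4e^{-\kappa_t\ell}$ by (11). For at least half of all $\mathbf i$, the true move succeeds with conditional probability at least $1/2$. By Hoeffding's inequality, $\hat\pi_y(\mathbf i,x_{\mathbf i})\ge e^{-\ell(\Phi+\theta/2)}$ for all but an $o(1)$ fraction of $\mathbf i$. So, with probability at least $1/3$ over uniform $\mathbf i$,
$$n^\ell q_y(\mathbf i,x_{\mathbf i})\ge e^{-\ell(\Phi-\kappa_t+\theta)}.\tag{12}$$

*A better forecast.* Regard $q_y$ as the law of a sequence of $\ell$ index-label pairs. For a prefix $s$, let $q_y(i|s)$ and $q_y(a|s,i)$ be the conditional laws of the next index and label, taken uniform when undefined. Define the forecast
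$$p^{y,s}_i(a)=e^{-\theta}q_y(a|s,i)+\phi.$$
The law $q_y$ is exchangeable, so $p^{y,s}$ depends on $s$ only as a multiset. There are therefore at most $e^{\omega n}$ such forecasts for each $y$.

Let $s_k$ be the first $k-1$ pairs of $(\mathbf i,x_{\mathbf i})$. For uniform $\mathbf i$, the product $\prod_knq_y(i_k|s_k)$ has mean one, so it exceeds $12$ with probability at most $1/12$. With (12), this shows that for $y\in F$, with probability at least $1/4$,
$$-\sum_{k=1}^\ell\log p^{y,s_k}_{i_k}(x_{i_k})\le\ell(\Phi-\kappa_t+2\theta)+\log12.$$
Each term $-\log p^{y,s_k}_{i_k}(x_{i_k})$ lies in $[0,\log(1/\phi)]$ and has conditional mean $\lambda(p^{y,s_k})$. Azuma's inequality thus forces $\lambda(p^{y,s})\le\Phi-\kappa_t+3\theta$ for some $s$.

*Selection.* At $z$, the new predictor returns the forecast with least empirical loss on the given positions, among all $p^{y,s}$ with $y\in\mathbb B(z,3\eta n)$. This needs only views and membership in $A$ and $V_t$ on $\mathbb B(z,4\eta n)$, which gives the stated cost.

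By (3), $d(Y,F)\le\eta n$ except with exponentially small probability. In that case, every $z\in\mathbb B(Y,2\eta n)$ has a candidate of loss at most $\Phi-\kappa_t+3\theta$.

These $z$ have at most $e^{2\omega n}$ candidates in total, and the positions are independent of them. All empirical losses are therefore within $\theta$ of the true losses, except with probability at most
$$2\exp\big(2\omega n-2\theta^2\sqrt\omega\,n/\log^2(1/\phi)\big).$$
This is exponentially small for small $\eta$. The selected loss is then at most $\Phi-\kappa_t+5\theta\le\Phi-\kappa_t/2$. Markov's inequality over the positions finishes the proof. ∎

### E. Survival Yields a Good Input

Given $y_M\in V_M$, generate $y_{M-1},\dots,y_0$ as follows. From $y_{t+1}$, take a $t$-successful move with probability proportional to its weight, and call its endpoint $y_t$. This can be done by examining $\mathbb B(y_{t+1},\ell)$. Finally, choose $t\in\{1,\dots,M\}$ uniformly and return a uniform element of $\mathcal L(y_t)$.

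**Lemma 10.** This procedure costs at most $Ne^{n(\kappa_M/\Lambda+4\omega)}$ queries. It returns a good input with probability at least $e^{-\omega n}/(2M)$.

*Proof.* The cost is counted as in Lemma 9. Call $y$ *rich* if $\mathcal L(y)$ contains at least $e^{h-\omega n}$ good inputs. It suffices to show that one of $y_M,\dots,y_1$ is rich with probability $1-o(1)$.

*Expansion for a bad input.* Let $x'$ be bad, and work in $L^2(W_{x'})$. Let $\mathsf R$ be the kernel that resamples $\ell$ independent uniform coordinates according to $x'$. It multiplies the degree-$k$ part of the Efron-Stein decomposition by $(1-k/n)^\ell$.

On a finite product space whose factors have all atoms at least $w_0$, a function $\psi$ of degree at most $k$ satisfies [12, Thm. 10.21]
$$\|\psi\|_4\le(\sqrt3\,w_0^{-1/4})^k\|\psi\|_2.$$
Let $g$ vanish outside $A$, and let $\psi$ be its part of degree at most $cn$. Hölder's inequality gives
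$$\|\psi\|_2^2=\langle g,\psi\rangle\le W_{x'}(A)^{1/4}\|g\|_2\|\psi\|_4\le e^{-\gamma n/8}\|g\|_2\|\psi\|_2.$$
Hence $0\le\langle g,\mathsf Rg\rangle\le(e^{-\gamma n/4}+e^{-c\ell})\|g\|_2^2\le2e^{-c\ell}\|g\|_2^2$.

Conjugating by $\sqrt{W_{x'}}$ gives the same bound, in the Euclidean norm and for vectors supported on $A\cap\operatorname{supp}W_{x'}$, for the symmetric matrix
$$\mathsf R_{x'}(y,y')=n^{-\ell}\sum_{\mathbf i}\mathbf 1[y=y'\text{ outside }S]\sqrt{W(y_S|x'_S)W(y'_S|x'_S)}.$$

*Summing over bad inputs.* Define
$$\mathsf H(y,y')=e^{-h}\,\mathbf 1[y,y'\in A]\sum_{\text{bad }x'\in\mathcal L(y)\cap\mathcal L(y')}\mathsf R_{x'}(y,y').$$
For a vector $g$, let $g_{x'}$ be its restriction to $\{y\in A:x'\in\mathcal L(y)\}$. Since $|\mathcal L(y)|\le e^h$,
$$0\le\langle g,\mathsf Hg\rangle=e^{-h}\sum_{\text{bad }x'}\langle g_{x'},\mathsf R_{x'}g_{x'}\rangle\le2e^{-c\ell}\|g\|^2.$$
Thus $\|\mathsf H\|\le2e^{-c\ell}$.

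*Comparison with the walk.* Suppose $y$ is not rich. By (9) and the choice of $\omega$, at least half of $\mathcal I$ is bad for every admissible move from $y$. By (9) and (10), the weight of such a move is at most
$$2e^{2\theta\ell-h}\,n^{-\ell}\,|\{x'\in\mathcal I:x'\text{ bad}\}|\,\sqrt{W(y_S|a_S)W(y'_S|a_S)}.$$
Summing over $(\mathbf i,\mathbf a)$ and using (11), the walk steps from $y$ to $y'$ with probability at most $2e^{(\kappa_M+2\theta)\ell}\,\mathsf H(y,y')$. By (8), the probability that none of $y_M,\dots,y_1$ is rich is at most
$$(2e^{c\ell/2})^M\sum_{y'}\mathsf H^M(y_M,y')\le|\mathcal Y|^{n/2}(4e^{-c\ell/2})^M=O(|\mathcal Y|^{-3n/2}).\qquad∎$$

### F. Proof of Theorem 3

Start with the uniform predictor. In each round, the algorithm guesses uniformly the index $j$ of Lemma 8 and the outcome of the round. On guessing failure at $t$, it also guesses the symbols required by Lemma 9 and passes to the new predictor. On guessing that the round is terminal, it runs the walk of Lemma 10 from its input $y$. It returns an arbitrary word of type $P$ if a step is undefined, if it would exceed $e^{\gamma n}$ queries, or if it has guessed more than $r=\log|\mathcal X|/(5\theta)$ failures.

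Let $\mathcal F$ be the event that all guesses are correct and that the high-probability events in Lemma 7, (11), and Lemma 9 hold in every round. This event does not involve $y$.

Scores are nonnegative. On $\mathcal F$, the values $\kappa_t$ of the failing rounds therefore sum to at most $2\log|\mathcal X|$. Since each is at least $10\theta$, a terminal round is reached after at most $r$ failures. The logarithm of the total cost is at most
$$n\Big(\frac{2\log|\mathcal X|+\kappa_M}{\Lambda}+4(r+1)\omega\Big)\le n\Big(\frac{3\gamma}4+4(r+1)\omega\Big).$$
Moreover, $\mathbb P[\mathcal F]\ge\exp(-r\sqrt\omega\,n\log|\mathcal X|-O(1))$. As $r$ does not depend on $\eta$, a small $\eta$ makes the cost at most $e^{\gamma n}$ and gives $\mathbb P[\mathcal F]\ge e^{-\gamma n/2}$.

On $\mathcal F$, the terminal round has $W_x(V_M)\ge1-20^M/n$. By Markov's inequality, all $y$ outside a set of $W_x$-mass $O(1/n)$ satisfy $\mathbb P[y\in V_M\mid\mathcal F]\ge1/2$. For these $y$, Lemma 10 gives success probability at least
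$$e^{-\gamma n/2}e^{-\omega n}/(4M)\ge e^{-\gamma n}.$$
All constants depend only on $W$ and $\gamma$. ∎

## V. Sampling Loss on the Gaussian Channel

Let $\mathcal X=[0,1]$, as in [2], and let the channel add white Gaussian noise of fixed positive variance. Define $\Gamma_n^K$ on $\mathbb R^n$ using $d(y,y')=\sum_i\min\{1,|y_i-y'_i|\}$.

**Corollary 11.** The formula of Theorem 2 holds for this channel, with $C$ its peak-limited capacity.

*Proof.* Write $W_a=W(\cdot|a)$. Let $[\cdot]$ quantize outputs into the dyadic intervals of length $2^{-k}$ in $[-k,k]$ and two tails, each represented by one of its points. The restriction of $b$ to representatives lies in the discrete class $\Gamma_n^K$.

*Achievability.* Fix $\epsilon,\delta>0$. For every input law,
$$I(X;Y)-I(X;[Y])\le n\sup_a\big(D(W_a\|W_0)-D([W_a]\|[W_0])\big).$$
The supremum tends to zero with increasing $k$ by Dini's theorem. The change in $\beta$ also tends to zero, uniformly in $n$, $b$, and $x$.

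Fix a large $k$. Round the inputs to a grid so fine that each $[W_a]$ changes by at most a small $\xi$ in total variation. By coupling and Fano's inequality, $H([Y])$ and $H([Y]|X)$ change by $O_k(\xi\log(1/\xi))\,n$, and $\beta$ changes by at most $K\xi$.

We thus obtain a discrete channel of capacity at most $C$ whose energies are accurate to $\epsilon/3$. Its benchmark at $B-\epsilon/3$ is at least $C_{n,b}(B)-\delta$. Apply Sec. III-A with tolerance $\epsilon/3$.

*Converse.* The optimal $P^*$ has finite support and satisfies the optimality conditions of Sec. II-A [16]. The log-likelihood ratios have uniformly bounded variance, so (1) holds. Choose $k$ with $D([W_a]\|[Q])>C-\zeta$ on the support of $P^*$. Define $\mathcal T(x)$ and $\mathcal N(x)$ through quantized outputs, so that (7) holds.

Let $\mathcal T^\circ(x)$ consist of the words in $\mathcal T(x)$ with at most $\rho n/2$ coordinates within $\rho'$ of a cell boundary. For small $\rho'\in(0,1)$, it has $W_x$-mass $1-o(1)$. Use the bump $(e_0-Kd(y,\mathcal T^\circ(x))/n)^+$ with $e_0=K\rho\rho'/2$.

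Every word in its support differs from a word of $\mathcal T(x)$ in at most $\rho n$ cells, and so lies in $\mathcal N(x)$. The rest of the proof of Proposition 4 is unchanged. ∎

## VI. Conclusion

For Lipschitz harvesters with arbitrary memory, $e^{nE}$ adaptive measurements at the harvester input incur an asymptotic worst-case rate loss of exactly $(C-E)^+$ on discrete memoryless and peak-limited Gaussian channels. In the limit of vanishing energy loss, neither the Lipschitz constant nor the measurement variance enters the formula. When rate $R$ is feasible, each codeword can be bought with about $e^{n(C-R)}$ experiments. On positive discrete channels with $0<E<C$, fixed designs cannot match this.

The exact loss of fixed designs remains open, as does the loss for $E<C$ when the harvester is only assumed bounded. Our procedure has very large constants and unrestricted computation, and we do not know whether a polynomial number of queries suffices in Theorem 3.

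## Appendix: Proof of Lemma 7

Assume $\eta\le1/2$. Let $\mathsf T$ be the operator that replaces each coordinate by a uniform symbol with probability $\eta$. For $U\subseteq[n]$, let $y^U$ equal $y'$ on $U$ and $y$ elsewhere.

We first construct, for each integer $D\ge1$, real coefficients $\alpha_U$ with $|U|\le D$ that depend only on $n,\eta,D$. For every $F:\mathcal Y^n\to[0,1]$ and $g=\mathsf TF$, they will satisfy
$$\mathbb E\Big|g(Y')-\sum_{|U|\le D}\alpha_U\,g(Y^U)\Big|^2\le\frac{(1-\eta^2)^D}{\eta^2},\qquad \sum_U|\alpha_U|\le2e^4n^D.\tag{13}$$

For complex $p$, put
$$\varphi(p)=\sum_Up^{|U|}(1-p)^{n-|U|}g(Y^U).$$
Then $\varphi(1)=g(Y')$. Condition on the resampled set $S$. The map $F\mapsto\varphi(p)$ is the tensor product of the one-coordinate maps
$$\psi\mapsto(1-p)\,\mathsf T\psi(Y_i)+p\,\mathsf T\psi(Y_i').$$
Let $\mu_i=(1-\eta)W(\cdot|x_i)+\eta\,\mathrm{Unif}(\mathcal Y)$, and suppose $|p|^2+|1-p|^2\le1/(1-\eta)$. The image of $\psi$ has mean $\mathbb E_{\mu_i}\psi$. Whether or not $i\in S$, its variance is at most
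$$(1-\eta)\operatorname{Var}_{W(\cdot|x_i)}\psi\le\operatorname{Var}_{\mu_i}\psi.$$
Each map is thus an $L^2$ contraction, and so is their tensor product. Therefore
$$\mathbb E|\varphi(p)|^2\le1\qquad\text{whenever}\quad|2p-1|\le\varrho:=\sqrt{\frac{1+\eta}{1-\eta}}.$$

The Möbius map $p(w)=(\varrho^2-1)w/(2(\varrho-w))$ sends the unit disc onto this disc. It has $p(0)=0$ and $p(w_1)=1$, where $w_1=\sqrt{1-\eta^2}$. Write $\varphi(p(w))=\sum_kc_kw^k$. Parseval's identity gives $\sum_k\mathbb E|c_k|^2\le1$. By Cauchy-Schwarz, the truncation $\sum_{k\le D}c_kw_1^k$ obeys the first bound in (13).

Since $p(0)=0$, the coefficient $c_k$ is a linear combination of the $g(Y^U)$ with $|U|\le k$. On $|w|=1/n$ we have $|p(w)|\le2/n$, so $(|p|+|1-p|)^n\le e^4$. Cauchy's estimate bounds the absolute sum of the coefficients of this combination by $e^4n^k$. This proves (13).

Now let $D=d_j\lceil\log n\rceil^2$. Each $z\in\mathbb B(Y',d_j)$ equals $\tau(Y')$, where $\tau$ overwrites at most $d_j$ fixed coordinates with fixed symbols. There are $e^{O(d_j\log n)}$ such maps. Each entry of $f\circ\tau$ has the form $\mathsf TF$ with $0\le F\le1$.

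So (13) estimates $f(\tau(Y'))$ from values of $f$ on $\mathbb B(Y,D+d_j)\subseteq\mathbb B(Y,d_{j+1})$. Define $\hat{\mathsf v}_j$ by substituting the table in $\mathsf v_{j+1}(Y)$ for these values and rounding with $[\cdot]_j$.

Before rounding, the error relative to $\tilde f(\tau(Y'))$ is at most $e_1+e_2$. Here $e_1$ is the error in (13), which is independent of $\xi$ and has mean $e^{-\Omega(D)}$, and
$$e_2=(2e^4n^D+1)(2^{-d_{j+1}}+e^{-\eta n/3})=e^{-\Omega(D)}.$$
The rounded values can differ only if $\tilde f(\tau(Y'))+\xi$ lies within $e_1+e_2$ of $2^{-d_j}\mathbb Z$. This has probability at most $2^{d_j+1}\mathbb E(e_1+e_2)$.

A union bound over $\tau$ and the $n|\mathcal X|$ entries gives total failure probability $e^{O(d_j\log n)-\Omega(D)}=o(n^{-4})$. Markov's inequality over $\xi$ and a union bound over $j\le J$ complete the proof. ∎
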